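# HORIZON LAWS FOR STATE-CONSUMING DESIGN: TWO GROWTH RATES AND ONE BLIND SEQUENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-dimensional probe evolves under an unknown Hamiltonian and is measured $k$ times without being reset. Each evolution time and projective measurement is chosen in advance from a finite menu. We determine how the best achievable Fisher information grows with $k$ on *regular* instances, meaning that the menu is irreducible, can prepare and read a spanning set of residual states, and identifies the parameters. In every parameter direction the growth is $\Theta(k)$ or $\Theta(k^2)$. It is quadratic exactly when the first-order energy shift overlaps an observable that arbitrarily long sequences neither disturb nor read. For algebraic data this criterion is decidable. Moreover, one infinite sequence, depending only on the number of actions, attains the optimal Fisher matrix up to a constant factor at all large horizons on every regular instance. The constant depends on the instance. Greedy design with the exact model has no such guarantee. The law depends on the absence of control: on two qubits, feedback can gain a factor of order $k$, and attaching one $\pi$ pulse to one action can make the optimum $\Theta(k^{4/3})$.

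## 1 Introduction

When a measurement consumes the probe, the value of a design depends on its order. Anonymous (2027) shows that greedy selection then has unbounded D-efficiency overhead over a family of instances at horizon two. That paper studies longer horizons only numerically, and it reports a curious fact: on one random ensemble, its learned policy beats greedy while emitting nearly the same sequence for every input.

This suggests a question. *On a fixed instance, as the horizon grows, how much does a planner need to know in order to keep up with the best sequence?* There is reason to expect a complicated answer. The benchmark is a maximum over exponentially many matrix products, and such maxima can grow with fractional exponents (Protasov & Jungers, 2014; Varney & Morris, 2022). We show that on regular instances, up to a constant factor, the planner needs to know nothing.

- **The optimum has two growth rates (§2).** With $d$ parameters, the optimal log-determinant utility of a regular instance is $(d+h)\log k+O(1)$. The integer $h$ has a finite linear-algebraic description. The upper bound holds without regularity.
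- **One blind sequence attains both (§3).** Its overhead is bounded in $k$ on every regular instance. On one regular two-qubit instance, greedy's overhead grows linearly in $k$, even when it plans in blocks of any fixed length.
- **Control breaks the law (§4).** Feedback can turn linear growth into quadratic growth. A single gate can produce the exponent $4/3$.

## 2 Horizon: the optimum has two growth rates

**Setting.** The probe starts in a fixed pure state $\psi_0\in\mathbb C^D$. Its Hamiltonian is $H(\theta)=H_0+\sum_{j=1}^d(\theta-\theta_0)_jA_j$. An action $a$ in the finite menu $\mathcal A$ consists of a time $t_a>0$ and a projective measurement $\{P_{a,x}\}_x$, possibly the trivial one. Put $V_a=e^{-it_aH(\theta)}$ and $K_{a,x}=P_{a,x}V_a$. For a word $w=a_1\cdots a_n$ and a record $y$, define
$$K_{w,y}=K_{a_n,y_n}\cdots K_{a_1,y_1},\qquad E_{w,y}=K_{w,y}^\dagger K_{w,y},\qquad R_{w,y}=K_{w,y}K_{w,y}^\dagger .$$
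For every $\theta$,
$$\sum_yE_{w,y}=\sum_yR_{w,y}=I.\tag{1}$$
The channel $\Phi_w(X)=\sum_yK_{w,y}XK_{w,y}^\dagger$ is therefore unital and trace preserving. It is a contraction in the Hilbert–Schmidt norm $\|\cdot\|_2$. We write $\|\cdot\|$ for the operator norm and $\tau(w)$ for the total duration of $w$.

Let $F(s)$ be the Fisher matrix at $\theta_0$ of the law $p(y)=\|K_{s,y}\psi_0\|^2$, summed over records with $p(y)>0$. For a fixed ridge $\lambda>0$, the utility, optimum and overhead are
$$U(s)=\log\det(F(s)+\lambda I),\qquad U_k^*=\max_{s\in\mathcal A^k}U(s),\qquad \rho_D(s)=e^{(U^*_{|s|}-U(s))/d}.$$
Everything is evaluated at $\theta_0$, and a dot denotes the derivative $\partial_u$ in a direction $u\in\mathbb R^d$. Positive constants $c,C$ may change from line to line. They depend on the instance but never on the horizon.

**Regular instances.** An instance is *regular* if the following hold.

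- **(R1)** Only scalars commute with all the effects $E_{w,y}$.
- **(R2)** For each $P=P_{a,x}$, the Hermitian matrices supported on $P$ are spanned by the matrices $PE_{w,y}P$. They are also spanned by those $R_{w,y}$ for which $(w,y)$ ends in $(a,x)$.
- **(R3)** For each $u\ne0$, some $(w,y)$ has $\partial_u\operatorname{tr}E_{w,y}\ne0$.

Condition (R2) is automatic for rank-one projectors. All three are full-rank conditions on analytic functions. For a given menu, they therefore hold for almost every $(H_0,A_1,\dots,A_d)$ once they hold for one.

For example, take $d=2$ and a two-qubit menu of single-qubit readouts that includes $X$ and $Z$ on both qubits at a common time $t$. The menu of Anonymous (2027) has this form. The choice $H_0=\frac{\pi}{4t}(Z_1+Z_2)$, $A_j=Z_j$ is regular. Indeed, its quarter turns let the menu prepare and read all three Pauli bases of either qubit, and two successive $X_j$ readouts detect $\theta_j$.

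**Hidden observables.** Write
$$\sum_ju_jA_j=\bar A_u+i[H_0,B_u],$$
where $\bar A_u$ is the block-diagonal part with respect to the eigenspaces of $H_0$. The matrix $B_u$ is Hermitian and can be chosen linear in $u$. Duhamel's formula gives
$$i\dot V_a=t_aV_a\bar A_u+B_uV_a-V_aB_u.\tag{2}$$

For Hermitian $X$, let $X(\tau)=e^{-i\tau H_0}Xe^{i\tau H_0}$. Define two real subspaces of Hermitian matrices:
$$\mathcal N_w=\ker(1-\Phi_w^*\Phi_w),\qquad \mathcal M_w=\{X:\operatorname{tr}(XE_{w,y})=0\text{ for all }y\}.$$
An unread projective measurement acts on matrices as an orthogonal projection. So $X\in\mathcal N_w$ exactly when $X(\tau(a_1\cdots a_j))$ commutes with the $j$th measurement for every $j$. In that case $K_{w,y}X=X(\tau(w))K_{w,y}$.

We say that $X$ is *hidden from $w$* if it lies in $\mathcal L_w=\mathcal N_w\cap\mathcal M_w$. Let $\mathcal L_\infty$ be the set of matrices hidden from arbitrarily long words, and put
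$$S=\{u:\operatorname{tr}(X\bar A_u)=0\text{ for all }X\in\mathcal L_\infty\}.$$
Let $\Pi$ be the orthogonal projector onto $S^\perp$, and let $h$ be its rank.

**Proposition 1 (The horizon law, attained blindly).** *Put $M_k=kI+k^2\Pi$.*

(i) *On every instance, $F(s)\preceq CM_k$ for all $k$ and all $s\in\mathcal A^k$.*

(ii) *There is a computable infinite sequence $\sigma$ of action labels, depending only on $|\mathcal A|$, whose prefixes satisfy $F(\sigma_{\le k})\succeq cM_k$ for all large $k$ on every regular instance.*

(iii) *On every regular instance, $U_k^*=(d+h)\log k+O(1)$ and $\sup_k\rho_D(\sigma_{\le k})<\infty$. If $h=0$, some periodic sequence, depending on the instance, also has bounded overhead.*

Parts (i) and (ii) are matrix inequalities. Thus $\sigma$ is optimal up to a constant in all directions at once, and the conclusion is not special to D-optimality.

**Proposition 2 (Quadratic growth has a finite certificate).** *No regularity is assumed here.*

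(i) *For some $L\geq1$, $\mathcal L_\infty=\bigcup_{|w|=L}\mathcal L_w$. For each $X\in\mathcal L_\infty$ there are nonempty words $v_0,v$ such that $X$ is hidden from $v_0v^n$ for all $n$.*

(ii) *If the $V_a$, $P_{a,x}$ and $\bar A_{e_j}$ are given with algebraic entries, an algorithm computes $S$ and $h$.*

(iii) *Fix a menu in which every action has at least two outcomes. For almost every $H_0$, we have $h=0$ for all choices of the $A_j$.*

*Proof of Proposition 2.* (i) Put $\mathcal W_w=\mathcal N_w\times\mathcal M_w$. Appending a letter shrinks this subspace: $\mathcal W_{wa}\subseteq\mathcal W_w$. Prepending a letter acts by
$$\mathcal N_{aw}=\mathcal N_a\cap\Phi_a^{-1}\mathcal N_w,\qquad \mathcal M_{aw}=\{X:K_{a,x}XK_{a,x}^\dagger\in\mathcal M_w\text{ for all }x\}.$$
Hence $\mathcal W_w\subseteq\mathcal W_{w'}$ implies $\mathcal W_{aw}\subseteq\mathcal W_{aw'}$.

The sets $\Omega_n=\bigcup_{|w|=n}\mathcal W_w$ are algebraic and decreasing. By Hilbert's basis theorem, $\Omega_L=\Omega_{L+1}$ for some $L\ge1$. A real subspace contained in a finite union of subspaces lies in one of them. So for each $w\in\mathcal A^L$ there are a letter $\alpha(w)$ and a word $f(w)\in\mathcal A^L$ with $\mathcal W_w\subseteq\mathcal W_{\alpha(w)f(w)}$. Iterating gives
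$$\mathcal W_w\subseteq\mathcal W_{\alpha(w)\,\alpha(f(w))\cdots\alpha(f^{n}(w))}\qquad\text{for all }n.$$
Since $f$ maps a finite set to itself, this sequence of letters is eventually periodic. Finally, $X\in\mathcal L_w$ means $(X,X)\in\mathcal W_w$, which gives both claims.

(ii) The argument applies to any $L$ with $\Omega_L=\Omega_{L+1}$. Search for one by testing inclusions of subspaces, and then solve the linear equations defining $S$.

(iii) Suppose $X\in\mathcal L_\infty$ and $\operatorname{tr}(X\bar A_u)\ne0$. Take $v_0,v$ from (i). Summing over initial outcomes shows that $X\in\mathcal L_{ww'}$ implies $X(\tau(w))\in\mathcal L_{w'}$. So the subspace $\bigcap_n\mathcal L_{v^n}$ contains $X(\tau(v_0))$ and is invariant under conjugation by $V=e^{-i\tau(v)H_0}$. Averaging over powers of $V$ produces an element $X'$ of this subspace that commutes with $V$. Because $\bar A_u$ commutes with $H_0$, we still have $\operatorname{tr}(X'\bar A_u)\neq0$.

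For almost every $H_0$, two things hold. First, $V$ has simple spectrum for each of the countably many $v$. Second, every $P_{a,x}$ has only nonzero entries in the eigenbasis of $H_0$. Then $X'$ is diagonal in that basis and commutes with the first measurement of $v$, so it is scalar. Hidden observables are traceless by (1), so $X'=0$, a contradiction. □

*Proof of Proposition 1(i).* Fix $s\in\mathcal A^k$ and write $K_y=K_{s,y}$. Give families of matrices $(Q_y)$ the norm $\|Q\|_2^2=\sum_y\|Q_y\|_2^2$. Suppose that $i\dot K_y=\phi(y)K_y+Q_y$ with $\phi$ real. The first term contributes nothing to $\dot p(y)=2\operatorname{Re}\langle K_y\psi_0,\dot K_y\psi_0\rangle$, so Cauchy–Schwarz gives
$$u^\top F(s)u\le4\|Q\|_2^2.\tag{3}$$
For $u\in S$ we will find such a decomposition with $\|Q\|_2^2\le Ck$.

*Step 1 (orthogonal increments).* Consider a window of consecutive positions of $s$ carrying a word $w$, and matrices $N_x$ indexed by the records $x$ of $w$. *Inserting* $N$ means replacing the factor $K_{w,x}$ of $K_y$ by $N_x$. By (1), the resulting family has squared norm $\sum_x\|N_x\|_2^2$. Call $N$
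$$\textit{forward}\ \text{ if }\ \sum_xK_{w,x}^\dagger N_x=0,\qquad \textit{backward}\ \text{ if }\ \sum_xN_xK_{w,x}^\dagger=0.$$

Forward insertions on disjoint windows are orthogonal. To see this, sum their inner product first over the outcomes after the later window, using (1), and then over that window. Backward insertions on disjoint windows are orthogonal by the mirror argument, starting before the earlier window.

Consequently, a sum of bounded forward insertions, with windows of length at most $L$ and one per starting position, has norm $O(\sqrt k)$. Indeed, it splits into $L$ orthogonal sums according to the starting position modulo $L$. The same holds for backward insertions.

*Step 2 (the off-diagonal part).* Drop the subscript $u$, and put $B'=B-\sum_xP_{a,x}BP_{a,x}$. By (2),
$$i\dot K_{a,x}=t_aK_{a,x}\bar A+(BK_{a,x}-K_{a,x}B)+P_{a,x}B'V_a-B'P_{a,x}V_a.$$
The family $i\dot K_y$ is the sum of the insertions of these terms at all $k$ positions. The bracket telescopes to $BK_y-K_yB$, which has bounded norm. The third term is backward and the fourth is forward, since $P_{a,x}B'P_{a,x}=0$. Together they contribute $O(\sqrt k)$.

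*Step 3 (the diagonal part).* Let $u\in S$ and take $L$ from Proposition 2. For each $w\in\mathcal A^L$ we have $\bar A\in\mathcal L_w^\perp=\mathcal N_w^\perp+\mathcal M_w^\perp$. Hence
$$\bar A=Y-\Phi_w^*\Phi_wY+E,\qquad E=\sum_xg(x)E_{w,x},$$
with $Y$ Hermitian and $g$ real. There are finitely many $w$, so these choices are bounded. Writing $K_x=K_{w,x}$ and $Y'=\Phi_wY$,
$$K_x\bar A=g(x)K_x+K_x(E-g(x)I)+(K_xY-Y'K_x)+(Y'K_x-K_x\Phi_w^*Y').$$
By (1), the last three terms are forward, backward and forward, respectively. The first term inserts as a real multiple of $K_y$.

Apply this identity at each position $j\le k-L+1$, with the window starting at $j$, and multiply by $t_{a_j}$. The remaining positions contribute $O(1)$. Step 1 now gives $\|Q\|_2^2\le Ck$.

Using a basis of $S$, we obtain $u^\top F(s)u\le Ck|u|^2$ on $S$. For arbitrary $u$, the triangle inequality gives $\|\dot K\|_2\le Ck|u|$, so (3) gives $u^\top F(s)u\le Ck^2|u|^2$. Splitting $u$ along $S\oplus S^\perp$ proves the claim. □

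## 3 One blind sequence attains the law

We first convert a hidden observable into a signal in the measurement record. Let
$$\Delta_u(w)=\frac1D\sum_y|\partial_u\operatorname{tr}E_{w,y}|.$$
This is the $\ell^1$ norm of the derivative of the record law of $w$, when the probe starts in $I/D$.

**Lemma 3 (A hidden observable forces a growing response).** *Under (R2) there is a finite set of words $\mathcal Z$ with the following property. For every action $a$, every nonempty word $w$, every $X\in\mathcal L_{aw}$ with $\|X\|\le1$, and every $u$,*
$$\sum_{z,z'\in\mathcal Z}\Delta_u(zwz')\ \ge\ c\,|w|\,|\operatorname{tr}(X\bar A_u)|-C|u|.$$

*Proof.* Put $X'=X(t_a)$ and $J_{x,y}=K_{w,y}P_{a,x}$. Then $X'$ commutes with each $P_{a,x}$, lies in $\mathcal N_w$, and satisfies
$$\operatorname{tr}(X'J_{x,y}^\dagger J_{x,y})=0.\tag{4}$$
Write $w=a_1\cdots a_n$ and $\tau_j=\tau(a_1\cdots a_j)$. The product rule, (1) and (2) give
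$$i\sum_{x,y}\operatorname{tr}(X'J_{x,y}^\dagger\dot J_{x,y})=\sum_{j=1}^n\operatorname{tr}\big(X'(\tau_{j-1})\,iV_{a_j}^\dagger\dot V_{a_j}\big)=\tau_n\operatorname{tr}(X\bar A_u)+\operatorname{tr}\big((X'(\tau_n)-X')B_u\big).\tag{5}$$

Fix $J=J_{x,y}\neq0$. Decompose $\dot J=\zeta J+J_\perp$ with $J_\perp$ orthogonal to $J$. The linear map $\mathcal D_{x,y}(\rho)=\dot J\rho J^\dagger+J\rho\dot J^\dagger$ has matrix
$$2\operatorname{Re}\zeta\;J\otimes\bar J+J_\perp\otimes\bar J+J\otimes\bar J_\perp .$$
These three terms are mutually orthogonal. Together with (4), this yields
$$|\operatorname{tr}(X'J^\dagger\dot J)|=|\operatorname{tr}(X'J^\dagger J_\perp)|\le\|J\|_2\|J_\perp\|_2\le\|\mathcal D_{x,y}\|_2.$$
Terms with $J=0$ contribute nothing to (5). Therefore
$$\sum_{x,y}\|\mathcal D_{x,y}\|_2\ge c|w|\,|\operatorname{tr}(X\bar A_u)|-C|u|.\tag{6}$$

Choose finitely many $R=R_{z,p}$ and $E=E_{z',q}$ that realize all the spans in (R2), and let $\mathcal Z$ collect their words. The map $\mathcal D_{x,y}$ depends only on $P_{a,x}\rho P_{a,x}$, and its values are supported on the last projector of $(w,y)$. By equivalence of norms,
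$$\|\mathcal D_{x,y}\|_2\le C\sum_{R\text{ ending in }(a,x)}\ \sum_E|\operatorname{tr}(E\,\mathcal D_{x,y}(R))|.$$

Starting from $I/D$, the record $(p,y,q)$ of $zwz'$ has probability $\operatorname{tr}(EK_{w,y}RK_{w,y}^\dagger)/D$. Its derivative is $\operatorname{tr}(E\,\mathcal D_{x,y}(R))/D$ plus two terms containing $\dot E$ or $\dot R$. By (1), the absolute values of those two terms sum over $y$ to at most $C|u|$. Combining this with (6) proves the lemma. □

**The sequence.** A *template* is a quadruple of words $T=(m,z,v,z')$ with $m$ and $v$ nonempty. Write $T[n]=m^nzv^nz'$. Enumerate all templates as $T_1,T_2,\dots$. For $j\ge1$ and $N\ge0$, give the block $T_j[2^N]$ the weight $2^{j+N}|T_j[1]|$. Let $\sigma$ be the concatenation of all blocks in order of weight, with ties broken by $j$.

The blocks of weight at most $W$ have total length at most $\sum_j2\cdot2^{-j}W=2W$. This gives the only property of $\sigma$ that we need:

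> **(P)** For any finite set of templates there is $c>0$ such that, for all large $k$, the prefix $\sigma_{\le k}$ contains all their blocks $T[n]$ for one common $n\ge ck$.

*Proof of Proposition 1(ii) and (iii).* Write $|u|_F=(u^\top F(\sigma_{\le k})u)^{1/2}$. For any statistic $f$, Cauchy–Schwarz gives
$$|\partial_u\mathbb Ef|\le|u|_F\sqrt{\operatorname{Var}f}.\tag{7}$$
In particular, $|u|_F$ is at least the $\ell^1$ norm of the derivative of any marginal of the record.

*Step 1 (forgetting the past).* A matrix that lies in every $\mathcal N_w$ commutes with every effect, so it is scalar by (R1). Choose a nonempty word $m$ minimizing the dimension of the traceless part of $\mathcal N_m$. If that part contained some $X\ne0$, we could choose $w$ with $\Phi_mX\notin\mathcal N_w$, and $mw$ would have smaller dimension. So $\Phi_m$ contracts traceless matrices by a factor $r\in(0,1)$.

By (R3), there are finitely many pairs $(z_i,y_i)$ with
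$$\sum_i|\partial_u\operatorname{tr}E_{z_i,y_i}|\ge c|u|\qquad\text{for all }u.\tag{8}$$
Prepend all the $z_i$ to $m$. This preserves the contraction.

Let $\rho$ be the unconditional state at any point of $\sigma_{\le k}$ after a block $m^n$. For every $\theta$, the matrix $\rho-I/D$ is obtained from $\psi_0\psi_0^\dagger-I/D$ by at most $k$ contractions of the traceless matrices. Differentiating one of them leaves at least $n-1$ copies of $\Phi_m$ intact. Hence
$$\|\rho-I/D\|_2\le r^n,\qquad\|\dot\rho\|_2\le Ckr^{n-1}|u|.$$
For a subsequent factor $w$ of $\sigma_{\le k}$, Cauchy–Schwarz also gives $\sum_y|\operatorname{tr}(\dot E_{w,y}Y)|\le Ck|u|\,\|Y\|$ for any matrix $Y$. So the derivative of the marginal law of $w$ differs from its value for the initial state $I/D$ by at most $\epsilon_k|u|$ in $\ell^1$. Here $\epsilon_k=Ckr^{n-1}$, which is exponentially small when $n\ge ck$.

*Step 2 (the linear rate).* By (P), $\sigma_{\le k}$ contains $m^{2n}$ with $n\ge ck$. Let $f_i$ count how many of the last $n$ periods produce the record $y_i$ on the factor $z_i$. By Step 1,
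$$\Big|\partial_u\mathbb Ef_i-\frac nD\,\partial_u\operatorname{tr}E_{z_i,y_i}\Big|\le n\epsilon_k|u|.$$
Two periods at distance $j$ have $j-1$ full copies of $m$ between them, so their indicators have covariance $O(r^{j})$. Thus $\operatorname{Var}f_i\le Cn$. From (7) and (8), for large $k$,
$$|u|_F\ge c\sqrt k\,|u|.\tag{9}$$

*Step 3 (the quadratic rate).* Choose finitely many $X\in\mathcal L_\infty$, each of norm at most one, that span the linear hull of $\mathcal L_\infty$. The seminorm $\sum_X|\operatorname{tr}(X\bar A_u)|$ has kernel $S$, so it is at least $c|\Pi u|$.

By Proposition 2, each such $X$ is hidden from $av_1v^n$ for all $n$, for some action $a$ and words $v_1,v$. Apply (P) to the finitely many templates $(m,zv_1,v,z')$ with $z,z'\in\mathcal Z$. For each of them, Step 1 gives
$$|u|_F\ge\Delta_u(zv_1v^nz')-\epsilon_k|u|.$$
Sum these inequalities and apply Lemma 3 with $w=v_1v^n$. The result is $|u|_F\ge ck|\Pi u|-C|u|$. Inequality (9) absorbs the last term, which proves (ii).

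Part (iii) follows from (i), (ii) and $\det M_k=k^{d-h}(k+k^2)^h$. When $h=0$ only Step 2 is needed, and it applies to the periodic sequence $mmm\cdots$. □

For the six-action menu of Anonymous (2027), Propositions 1 and 2 give $U_k^*=2\log k+O(1)$ for almost every Hamiltonian, and a periodic design has bounded overhead.

**Greedy has no comparable guarantee.** Let *$\ell$-block greedy* repeatedly append the word of length $\ell$ that maximizes $U$. Ordinary greedy is the case $\ell=1$.

**Proposition 4 (Greedy can fall behind linearly).** *There is one regular two-qubit instance on which, for every $\ell$ and every multiple $k$ of $\ell$, $\ell$-block greedy has $\rho_D=(k^2+\lambda)/(k\ell+\lambda)$.*

*Proof.* Take $H=(1+\theta)Z_1/2$, $\theta_0=0$ and $\psi_0=|+\rangle|0\rangle$. The menu consists of the six single-qubit Pauli readouts, each after time 1. These give (R1) and (R2), and two successive $X_1$ readouts give (R3).

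Readouts of qubit 2 only let time pass. Each readout of qubit 1 leaves that qubit in a known state, so information adds over the intervals between such readouts. An interval of length $n$ yields at most $n^2$. It yields exactly $n^2$ when it starts in an $X_1$ or $Y_1$ eigenstate and ends with an $X_1$ or $Y_1$ readout, because $\sin n\cos n\neq0$. Every optimal block is therefore a single interval of this kind. Block greedy collects $k\ell$, and the optimum is $k^2$. □

## 4 Control breaks the law

The criterion rests on a conserved pairing: $\operatorname{tr}(X\bar A_u)$ is constant while $X$ stays undisturbed. With feedback or gates, the part of the signal that telescoped in §2 can accumulate instead. Both examples below use
$$H=\tfrac12Y_1+\theta Z_1Z_2,\qquad\theta_0=0.$$
Here $\bar A=0$ and $B=X_1Z_2$. By Proposition 1(i), every open-loop sequence over any finite menu has $F=O(k)$. An evolution of duration $2\pi$ has $V=-I$ and $\dot V=0$.

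**Proposition 5 (Feedback and a single gate each escape).**

(i) *With the actions $(\pi/2,Z_1)$, $(3\pi/2,Z_1)$, $(2\pi,Y_2)$ and $\psi_0=|0\rangle|+\rangle$, an adaptive policy attains $F\ge4(k-1)^2$.*

(ii) *Let $\psi_0=|+\rangle|+\rangle$. Take a menu consisting of the nine product Pauli bases, each measured after time $2\pi$, and two more actions. Action $\mathsf I$ waits for time $\sqrt2\pi$ without measuring. Action $\mathsf Q$ waits for time $2\pi$, measures $X_1$, and then applies the gate $Z_1$. The optimal open-loop information is $\Theta(k^{4/3})$.*

*Proof.* (i) Choose time $\pi/2$ when the current value of $Z_1$ is $x=+1$, and time $3\pi/2$ when $x=-1$. After $k-1$ such steps, read $Y_2$. At $\theta=0$, qubit 2 stays in $|+\rangle$. A step of duration $t$ contributes $2x\int_0^t\cos s\,ds=2$ to $\partial_\theta\mathbb E Y_2$. Now apply (7).

(ii) *Upper bound.* The product readouts have rank one, so information adds over the segments between them. Consider a segment of length $n$ in the letters $\mathsf I,\mathsf Q$. For $\mathsf I$, equation (2) gives $i\dot K=[B,K]$. For $\mathsf Q$ with outcome $x=\pm1$, we have $i\dot K_x=0=[B,K_x]+2xK_xZ_2$. Hence
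$$i\dot K_y=[B,K_y]+2\Sigma(y)K_yZ_2,\tag{10}$$
where $\Sigma$ is the sum of the $\mathsf Q$ outcomes. The segment, including its final readout, thus carries information at most $C(1+\mathbb E\Sigma^2)$.

The outcomes form a Markov chain. If two consecutive uses of $\mathsf Q$ are separated by $q\ge0$ waits, then $\mathbb E[x'\mid x]=-\cos(\sqrt2\pi q)\,x$. Within a run of $\mathsf Q$'s the outcomes alternate, so the run contributes either zero or its first outcome to $\Sigma$.

Let $q_l\ge1$ be the number of waits between runs $l$ and $l+1$. Since $\operatorname{dist}(\sqrt2q,\mathbb Z)\ge1/(4q)$ for $q\geq1$, the first outcomes of runs $i<j$ satisfy
$$|\mathbb E x_ix_j|\le e^{-c(\Lambda_j-\Lambda_i)},\qquad\text{where }\Lambda_j=\sum_{l<j}q_l^{-2}.$$
Group the runs by the value $g=\lfloor\Lambda_j\rfloor$. Suppose that group $g$ has $m_g\geq1$ runs, with $T_g$ waits between them in total. Hölder's inequality over its interior gaps gives $(m_g-1)^3\le T_g^2\sum q_l^{-2}\le T_g^2$. Correlations between groups decay geometrically, so
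$$\mathbb E\Sigma^2\le C\sum_gm_g^2\le C\Big(n+\sum_gT_g^{4/3}\Big)\le Cn^{4/3}.$$
Summing over segments gives $F\le Ck^{4/3}$.

*Lower bound.* Let $p/q$ be a convergent of $\sqrt2$ with $q\ge5$. Then $p$ is odd and $|\sqrt2q-p|<1/q$. Hence $\gamma=-\cos(\sqrt2\pi q)\ge1-5/q^2$. Run $\mathsf Q(\mathsf I^q\mathsf Q)^{q^2}$ and then read $Y_2$ as part of a product basis. The first outcome is $+1$, so
$$\mathbb E\Sigma=\sum_{j=0}^{q^2}\gamma^j\ge cq^2.$$
By (10), $\partial_\theta\mathbb EY_2=4\,\mathbb E\Sigma+O(1)$. So (7) gives $F\ge cq^4$ at horizon $q^3+q^2+2$. Successive denominators differ by a factor of less than three, and appending actions never lowers $F$. The bound $ck^{4/3}$ therefore holds at every large $k$. □

## 5 Related work

**State-consuming design.** The model, the overhead and the observation about nearly constant policies come from Anonymous (2027). Its counterexample fixes the horizon and varies the instance, whereas we do the reverse.

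**Sequential measurement.** Burgarth et al. (2015) and O'Connor et al. (2024) study information rates of repeated measurements. Yang et al. (2023) observe eventual linear growth and explain it by memory loss. The closest precursor of our criterion is due to Catana & Guţă (2014). For one fixed monitored dynamics with invariant sectors, they tie quadratic growth to the record not revealing the sector; see also the dark subspaces of Maassen & Kümmerer (2006). Proposition 1 optimizes over all switching sequences, treats several parameters together, and uses only the menu's own readouts.

**Heisenberg-limit criteria.** With unrestricted control and noiseless ancillas, the linear-or-quadratic alternative is known (Demkowicz-Dobrzański et al., 2017; Zhou et al., 2018; Zhou & Jiang, 2021). We borrow from that work the duality between a span condition and a witness. Inequality (3) is a purification bound in the manner of Fujiwara & Imai (2008). Under restricted control, Liu & Yang (2024) give sufficient conditions for quadratic growth, and Zhou (2024) bounds the rates for qubit channels. A linear-or-quadratic alternative also appears for a passive sensing model in arXiv:2612.48553. We know of no earlier necessary and sufficient criterion for arbitrary finite measurement menus, and of no earlier blind sequence with a guarantee like Proposition 1(ii).

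**Borrowed techniques.** The splitting in (2) is standard (Pang & Brun, 2014; O'Connor et al., 2026). Forward and backward increments follow Lyons & Zheng (1988). Proposition 2(i) is related to the finiteness theorem for Euclidean contractions of Lagarias & Wang (1995). The weights in $\sigma$ follow Levin's universal search (1973). Proposition 5(ii) adapts the rotation-and-projection mechanism of Protasov & Jungers (2014) and Varney & Morris (2022).

## 6 Limitations and conclusion

**Limitations.** The lower bound needs regularity, and we do not classify irregular instances. The constants depend on the instance and can be very large for $\sigma$, so the guarantee says little about short horizons. We give no running-time bound for computing $h$. All results concern local Fisher information with noiseless evolution. The general horizon law under feedback remains open.

**Conclusion.** On regular instances, open-loop state-consuming design has only linear and quadratic growth rates, and hidden observables determine which one applies in each direction. At long horizons, knowledge of the instance is worth at most a constant factor over one fixed sequence. Greedy use of that knowledge can cost a factor proportional to the horizon.

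## References

Anonymous. State-consuming experimental design: greedy failure and amortized planning. ICLR submission, 2027.

Arithmetic protection in passive quantum sensing. arXiv:2612.48553.

D. Burgarth, V. Giovannetti, A. N. Kato, K. Yuasa. Quantum estimation via sequential measurements. *New J. Phys.* 17:113055, 2015.

C. Catana, M. Guţă. Heisenberg versus standard scaling in quantum metrology with Markov generated states and monitored environment. arXiv:1403.0116, 2014.

R. Demkowicz-Dobrzański, J. Czajkowski, P. Sekatski. Adaptive quantum metrology under general Markovian noise. *Phys. Rev. X* 7:041009, 2017.

A. Fujiwara, H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *J. Phys. A* 41:255304, 2008.

J. C. Lagarias, Y. Wang. The finiteness conjecture for the generalized spectral radius of a set of matrices. *Linear Algebra Appl.* 214, 1995.

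L. A. Levin. Universal sequential search problems. *Probl. Inf. Transm.* 9, 1973.

Q. Liu, Y. Yang. Heisenberg-limited quantum metrology without ancillae. arXiv:2403.04585, 2024.

T. J. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

H. Maassen, B. Kümmerer. Purification of quantum trajectories. *IMS Lecture Notes Monogr. Ser.* 48:252–261, 2006.

E. O'Connor, S. Campbell, G. T. Landi. Fisher information rates in sequentially measured quantum systems. arXiv:2401.06543, 2024.

E. O'Connor, J. He, M. G. A. Paris, M. G. Genoni. Geometric obstructions to quadratic time scaling in multiparameter quantum estimation. arXiv:2607.06410, 2026.

S. Pang, T. A. Brun. Quantum metrology for a general Hamiltonian parameter. *Phys. Rev. A* 90:022117, 2014.

V. Y. Protasov, R. M. Jungers. Resonance and marginal instability of switching systems. arXiv:1411.0497, 2014.

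J. Varney, I. D. Morris. On marginal growth rates of matrix products. arXiv:2209.00449, 2022.

Y. Yang, V. Montenegro, A. Bayat. Extractable information capacity in sequential measurements metrology. arXiv:2308.03370, 2023.

S. Zhou. Limits of noisy quantum metrology with restricted quantum controls. arXiv:2402.18765, 2024.

S. Zhou, L. Jiang. Asymptotic theory of quantum channel estimation. *PRX Quantum* 2:010343, 2021.

S. Zhou, M. Zhang, J. Preskill, L. Jiang. Achieving the Heisenberg limit in quantum metrology using quantum error correction. *Nat. Commun.* 9:78, 2018.
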